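# Assortment Optimization from Sales Data under Mixtures of Mallows Models: A Sample Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

The mixture of Mallows model smooths a sparse distribution over $K$ rankings of $n$ alternatives, to an extent set by a concentration parameter $\theta$. Approximation schemes for assortment optimization under this model take its parameters as input. We ask how many customers a firm must observe to find a near-optimal assortment, when it selects offer sets adaptively and sees one choice per customer.

We determine exactly when polynomially many customers suffice. Suppose that prices lie in $[0,1]$, that the segments share a known $\theta$, and that $K$ and the inverse additive error $1/\epsilon$ are fixed positive powers of $n$. Then the sample complexity is polynomial if and only if $\theta=\Omega(1/\log n)$ or $\theta\le n^{-1-\Omega(1)}$. Thus an intermediate amount of smoothing turns a polynomially learnable model into one that is not. For $\theta=1/n$ and $K=1/\epsilon=n$, the number of customers required lies between $n^{\Omega(\sqrt{\log n/\log\log n})}$ and $n^{O(\log n)}$. All bounds are unconditional. They concern the number of customers and place no restriction on running time.

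*Key words:* Mallows model, assortment optimization, sample complexity, active learning

## 1. Introduction

How many customers must a retailer observe before it can tell which assortment to offer? A sale reveals one choice, by one customer, from one offer set. Since there are exponentially many offer sets, the retailer relies on a demand model to predict what would happen on the sets that it has never tried.

Désir et al. (2021) proposed the mixture of Mallows model for this role. They start from a rank-based model supported on $K$ preference lists and replace each list by a Mallows distribution centered on it. The value $\theta=\infty$ gives back the sparse model, and lowering $\theta$ adds smoothing. Their algorithms assume that the parameters are known. In their case study, the parameters are fitted to choice data by a heuristic, and the gains from smoothing are attributed to reduced overfitting. The amount of data that the model requires is not analyzed.

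One might expect smoothing to cost nothing statistically, since a known $\theta$ adds no unknown parameter. Moreover, if customers reported complete rankings, then Hoeffding's inequality and a union bound over assortments would show that $O(n/\epsilon^2)$ customers suffice for every $\theta$. We show that this expectation fails for sales data, and we identify the range of $\theta$ in which it fails.

### 1.1. Our contributions

Let $\mathrm{SC}(n,K,\epsilon,\theta)$ be the number of customers needed to find an assortment whose expected revenue is within $\epsilon$ of optimal. Prices lie in $[0,1]$, and the mixture has at most $K$ segments, all with the known concentration $\theta$. Section 2.2 gives the formal definition.

**Theorem 1.** *Fix $\beta_1,\beta_2>0$ and a sequence $\theta_n\in(0,\infty]$. Then $\mathrm{SC}(n,n^{\beta_1},n^{-\beta_2},\theta_n)$ is bounded by a polynomial in $n$ if and only if there is an $\alpha>0$ such that every sufficiently large $n$ satisfies*
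$$\theta_n\ge \frac{\alpha}{\ln n}\qquad\text{or}\qquad \theta_n\le n^{-1-\alpha}.$$

The hard window between these thresholds contains $\theta=\Theta(1/n)$, the scaling at which the Mallows model has a nondegenerate limit (Starr 2009).

**A superpolynomial lower bound.** Our main technical result, in Section 4, covers the entire window. It applies to every adaptive policy, and to the task of finding one good assortment for known prices. For $\theta=1/n$ and $K=1/\epsilon=n$, it gives $n^{\Omega(\sqrt{\log n/\log\log n})}$. At this $\theta$, the bound is still superpolynomial when $K=1/\epsilon=\exp((\ln n)^{2/3})$.

The proof rests on a cancellation that smoothing makes possible. Two products can always be displaced together in the modal ranking, by random amounts, in such a way that their interaction is almost invisible in choices. We amplify this cancellation to hide a set of products in a mixture with few segments.

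**Policies that match both thresholds.** Section 5 gives two policies that estimate all choice probabilities, and hence serve all prices and assortment constraints at once. Both allow the segments to have different, unknown concentrations $\theta_k$. If all $\theta_k\ge\theta$ and $Q=nK/\epsilon$, the first uses $Q^{O(\ln(2+1/(\theta\ln Q)))}$ customers. The second handles $\theta_k\le n^{-1-\alpha}$. Neither assumes any separation between segments. The first policy may take exponential time to select its experiments.

### 1.2. Directly-related literature

For known parameters, Désir et al. (2021) and Rieger and Segev (2024) give approximation schemes for assortment optimization under Mallows preferences. Awasthi et al. (2014), Liu and Moitra (2018), and Mao and Wu (2022) learn Mallows mixtures from rankings or from groups of comparisons. Their goal is to recover the segments, and their observations are richer than single choices.

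For single choices, Chierichetti et al. (2018) reconstruct sparse rank-based models from exact choice probabilities. Susan et al. (2022) study the same observation model as we do, and obtain polynomial guarantees when the frequent rankings are uniformly random. Chierichetti et al. (2026) learn one multinomial logit on all offer sets from $O(n\log n/\epsilon^2)$ choices. We are not aware of a published superpolynomial lower bound for selecting an assortment under Mallows mixtures with polynomially many segments.

Several of our tools have precedents.

- Hiding a set of coordinates by matching multilinear moments is used by Chen and Moitra (2019) for mixtures of product distributions. There, the marginals of each component are free parameters. Here, every product has the same noise, the moments must match along a continuum of latent thresholds, and moving one product shifts others.
- Parities of disjoint transpositions appear in the lower bounds of Liu and Moitra (2018) and Mao and Wu (2022).
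- Lemma 1 is a finite relative of the known connection between Mallows permutations and Bernoulli product measures (Gnedin and Olshanski 2012, Bufetov and Chen 2024).
- Our first policy follows the prefix-basis approach to learning automata (Beimel et al. 2000), and fits all intermediate coefficients jointly, as Golowich et al. (2025) do. Its analysis uses the determinant potential familiar from linear bandits (Abbasi-Yadkori et al. 2011).

## 2. Model and Problem Statement

### 2.1. Definitions

The universe $\mathcal U$ contains $n\ge2$ alternatives, one of which is the no-purchase option $a_0$. A ranking is a bijection from $\mathcal U$ to $\{1,\dots,n\}$, with rank 1 the most preferred.

The Mallows distribution with modal ranking $\omega$ and concentration $\theta$ gives a ranking $\sigma$ probability proportional to $q^{d(\sigma,\omega)}$. Here $q=e^{-\theta}$, and $d$ counts the pairs that the two rankings order differently. For $\theta=\infty$, it is the point mass at $\omega$. A mixture first draws a segment $k$ and then draws from the Mallows distribution with parameters $(\omega_k,\theta_k)$.

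Offer sets always contain $a_0$. We write $\mathbb P(a|S)$ for the probability that $a$ is ranked first among the members of $S$. Prices satisfy $r_a\in[0,1]$ and $r_{a_0}=0$, and the expected revenue is $\mathcal R(S)=\sum_{a\in S}r_a\mathbb P(a|S)$.

### 2.2. Problem statement

A policy repeatedly selects an offer set, possibly at random and based on the history. Each time, a new customer draws an independent ranking, and the policy observes her choice. Finally, the policy outputs an assortment $\hat S$.

We define $\mathrm{SC}(n,K,\epsilon,\theta)$ as the least number of customers with the following property. For every price vector, some policy using at most that many customers achieves
$$\mathcal R(\hat S)\ge\max_S\mathcal R(S)-\epsilon$$
with probability at least $2/3$, under every mixture of at most $K$ segments of concentration $\theta$.

## 3. Choice Probabilities

Consider one segment $(\omega,\theta)$ with $0<\theta<\infty$, and fix an alternative $a$. Let $T$ be the random set of alternatives ranked above $a$. For $b\neq a$, define
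$$w_b=q^{\,\omega(b)-\omega(a)-\mathbf 1[\omega(b)<\omega(a)]}.$$
Let $u(z)=1/(1+z)$, and let $Z$ be a positive random variable with density
$$\frac{1-q}{\theta}\cdot\frac1{(q+z)(1+z)}.$$

**Lemma 1.** *The set $T$ has the same law as the set obtained by drawing $Z$ and then including each $b\ne a$ independently with probability $1-u(Zw_b)$. In particular, for $a\in S$,*
$$\mathbb P(a|S)=\mathbb E\prod_{b\in S\setminus\{a\}}u(Zw_b).\tag{1}$$

*Proof.* Let $i=\omega(a)$ and $[j]_q!=\prod_{l=1}^{j}\frac{1-q^l}{1-q}$, which is the Mallows normalizing constant for $j$ alternatives. Fix a set $X\not\ni a$ of size $j$. The rankings with $T=X$ consist of three blocks: $X$, then $a$, then the rest. The number of disagreements with $\omega$ between different blocks is
$$\sum_{b\in X}\omega(b)-\frac{j(j+1)}2+(i-1)-|\{b\in X:\omega(b)<i\}|.$$
Summing over the orders within the blocks contributes $[j]_q!\,[n-1-j]_q!$. Hence $\Pr(T=X)=m_j\prod_{b\in X}w_b$, where
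$$\frac{m_{j+1}}{m_j}=q^{i-j-1}\,\frac{1-q^{j+1}}{1-q^{n-1-j}},\qquad 0\le j\le n-2.\tag{2}$$

Under the law described in the lemma, the probability of $X$ is proportional to $m'_j\prod_{b\in X}w_b$, where
$$m'_j=\int_0^\infty \frac{z^j}{W(z)}\,dz,\qquad W(z)=\prod_{l=-i}^{n-i}(1+zq^l).$$
Replacing $z$ by $qz$ turns $(1+zq^{n-i})/W(z)$ into $(1+zq^{-i})/W(z)$. Integrating both functions against $z^j$, for $j\le n-2$, gives
$$m'_j+q^{-i}m'_{j+1}=q^{-j-1}\bigl(m'_j+q^{n-i}m'_{j+1}\bigr).$$
Thus $m'$ also satisfies (2). The two probability laws are proportional, and therefore equal. ∎

## 4. A Superpolynomial Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Given $n$, $Q\ge3$, and $\theta\in(0,\infty)$, let*
$$\Lambda=\ln\frac{\min\{n,1/\theta\}}{\ln Q},\qquad \gamma=\ln\Lambda+\max\Bigl\{0,\ln\frac1{n\theta}\Bigr\},\qquad g=\sqrt{\Lambda/\gamma}.$$
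*If $\Lambda\ge3$, $g\ge C$, and $\ln Q\ge Cg\gamma$, then*
$$\mathrm{SC}(n,Q,1/Q,\theta)\ \ge\ \frac{Q^{cg}}{n}-Q.$$

We construct a reference mixture under which no assortment earns more than $1/2$. We then modify it on a hidden set $H$ of products, creating an assortment that earns more. The modification needs modal rankings in which all of $H$ is displaced at once. On their own, these rankings would expose $H$ through pairwise correlations, so most of the work lies in masking them.

### 4.1. Two displacements that cancel

**Claim 1.** *Let $D\ge1$ be an integer, $J=16D^4$, $\lambda=J^{-8}$, and $h\in(0,1/8]$. Put $\delta_j(z)=u(ze^{-hj/J})-u(z)$. There is a symmetric probability distribution $\pi$ on $\{\pm1,\dots,\pm J\}^2$, giving mass at least $\lambda$ to every point, such that*
$$\Bigl|\sum_{j,j'}\pi(j,j')\,\delta_j(z)\,\delta_{j'}(z)\Bigr|\le e^{-D}\qquad\text{for all }z>0.$$

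The proof appears in Appendix A.1. What matters is that the error is exponentially small in $D$, while $J$ and $1/\lambda$ are polynomial in $D$.

Let $\nu$ be the marginal of $\pi$, and let $\mathbf e_j$ be the point mass at $j$. We will use the signed measure
$$\mathfrak n=\sum_{j,j'}\pi(j,j')\,(\mathbf e_j-\mathbf e_0)\otimes(\mathbf e_{j'}-\mathbf e_0)=\pi-\nu\otimes \mathbf e_0-\mathbf e_0\otimes\nu+\mathbf e_0\otimes \mathbf e_0 .$$
It has total mass zero, and $\|\mathfrak n\|_1\le4$.

### 4.2. Instance construction

**Parameters.** Let $c_1\in(0,1/2)$ be a small absolute constant, fixed in the proof of Claim 3, and take $C$ large in terms of $c_1$. In this section and Appendix A, constants hidden by $O(\cdot)$ depend on neither. Write $L=\ln Q$ and $m=\min\{n,1/\theta\}=Le^\Lambda$, and set
$$D=\lceil\Lambda\rceil,\qquad J=16D^4,\qquad \Delta=\Bigl\lfloor \frac m{8J}\Bigr\rfloor,\qquad h=\theta J\Delta,\qquad \eta=e^{-\Lambda/4},$$
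$$\ell=\Bigl\lfloor\frac{c_1L}{g\gamma}\Bigr\rfloor,\qquad t=2\Bigl\lfloor\frac{c_1L}{\gamma}\Bigr\rfloor,\qquad N=\lceil Le^{g\gamma}\rceil .$$
Note that $\gamma\ge1$, $\Lambda\ge C^2$, and $g\gamma=\Lambda/g$. For large $C$, we therefore have $4\le\ell\le t/2$, $t\le L\le N$, $\theta m/16\le h\le1/8$, and
$$(N+3)\theta\le\frac{N+3}m\le\frac{\eta^2}4,\qquad 3J\Delta+N+3\le\frac m2\le\frac1{2\theta}.\tag{3}$$
We apply Claim 1 with these values of $D$ and $h$. The quantities $J$, $1/\lambda$, and $1/h$ are all $e^{O(\gamma)}$.

**Modal rankings.** The universe consists of $a_0$, a premium product $a_*$ of price 1, $N$ indexed *candidates*, and $n-N-2$ *fillers*. Candidates and fillers have price $1/2$. By (3), there are at least $3J\Delta$ fillers.

A *configuration* $s$ assigns a slot $s_b\in\{-J,\dots,J\}$ to each candidate $b$. We call $b$ *displaced* if $s_b\ne0$, and we let $|s|$ count the displaced candidates. The ranking $\omega^+(s)$ is built as follows.

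1. The fillers appear in a fixed order.
2. The product $a_*$ is first, and $a_0$ comes immediately after filler number $J\Delta$.
3. Each candidate $b$ comes after $a_0$ and is preceded by exactly $(2J+s_b)\Delta$ fillers. Candidates that share a slot appear in index order.

The ranking $\omega^-(s)$ is obtained by exchanging $a_*$ and $a_0$.

**The mask.** A *probe* is a signed product measure on configurations that places $\mathfrak n$ on each of $\ell$ disjoint pairs of candidates and a point mass on every other candidate. We will show that probes are nearly invisible in choices. The next claim combines them so that negative mass occurs only where few candidates are displaced.

**Claim 2.** *Let $\Gamma=(8/\lambda)^t$. For each set $H$ of $t$ candidates, there is a signed measure $\Phi_H$, supported on configurations that displace only members of $H$, such that:*

*(a) $\Phi_H$ is a nonnegative combination of probes with total weight at most $4^{-\ell}\Gamma$. In particular, it has total mass zero and $\|\Phi_H\|_1\le\Gamma$.*

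*(b) $\Phi_H(s)\ge0$ whenever $|s|\ge2\ell$.*

*(c) $\Phi_H(s)\ge\lambda^{2t}$ whenever the displaced set is exactly $H$.*

*Proof.* By Claim 1, the measure $\psi=\pi-\lambda\,\nu\otimes\nu$ is nonnegative. To a monomial $Y^i\Psi^j$ with $i+2j\le t$, associate the following nonnegative measure. Order $H$ uniformly at random, place $\psi$ on each of the first $j$ consecutive pairs, place $\nu$ on each of the next $i$ members, and place $\mathbf e_0$ on all other candidates. This measure is supported on $|s|=i+2j$. Extend the association linearly.

Let $A(Y)=\lambda Y^2-2Y+1$. After averaging over orders, only the numbers of $\psi$ and $\nu$ factors matter. Hence, for $i\le t-2\ell$, the polynomial $(\Psi+A(Y))^\ell Y^i$ corresponds to placing $\mathfrak n$ on the first $\ell$ pairs and $\nu$ on the next $i$ members. This is an average of probes.

Put $\rho=2/\lambda$, and let $G$ be the polynomial part of the formal series $Y^{t-2\ell}(1-\rho/Y)^{-2\ell}$, that is,
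$$G(Y)=\sum_{i=0}^{t-2\ell}\binom{i+2\ell-1}{i}\rho^i\,Y^{t-2\ell-i}.$$
Let $\Phi_H$ correspond to $(\Psi+A)^\ell G$. The coefficients of $G$ sum to at most $\binom t{2\ell}\rho^t\le(4/\lambda)^t\le4^{-\ell}\Gamma$, which proves (a).

The roots $y_1,y_2$ of $A$ are positive and sum to $\rho$. Therefore each series $(1-y_i/Y)/(1-\rho/Y)$ has nonnegative coefficients. Since $A=\lambda Y^2(1-y_1/Y)(1-y_2/Y)$, the series
$$A^j\,Y^{t-2\ell}(1-\rho/Y)^{-2\ell}$$
has nonnegative coefficients for every $j\le\ell$. It differs from $A^jG$ only in degrees below $2j$. In the expansion
$$(\Psi+A)^\ell G=\sum_{j=0}^\ell\binom\ell j\Psi^{\ell-j}A^jG,$$
every monomial with a negative coefficient thus displaces fewer than $2\ell$ candidates. This proves (b).

Finally, the coefficient of $Y^t$ is $\lambda^\ell$, and $\nu$ gives mass at least $\lambda$ to every nonzero slot. This proves (c). ∎

**The mixtures.** List $H$ in index order as $b_1,\dots,b_t$, and call $(b_{2i-1},b_{2i})$ the $i$-th *couple*. For $v\in\{\pm1\}^{t/2}$, let $s^v$ put $b_{2i-1}$ in slot $v_iJ$, put $b_{2i}$ in slot $-v_iJ$, and leave all other candidates in slot 0. Changing $v_i$ exchanges the ranks of the two members of couple $i$ and changes no other rank. Define $\chi_H(s^v)=\prod_iv_i$, and let $\chi_H$ vanish on all other configurations.

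Let $K_0$ be the number of configurations with $|s|<2\ell$. For $o\in\{+1,-1\}$, the reference mixture and the planted mixture give the segment with modal ranking $\omega^o(s)$ the weights
$$\mu_0(s,o)=\frac{\mathbf 1[|s|<2\ell]}{2K_0},\qquad \mu_H(s,o)=\mu_0(s,o)+\frac{\Phi_H(s)+o\,\lambda^{2t}\chi_H(s)}{2K_0\Gamma}.\tag{4}$$
The weights $\mu_H$ sum to one. They are nonnegative by Claim 2(a) when $|s|<2\ell$, and by Claim 2(b) and (c) otherwise. Subscripts $0$ and $H$ will indicate the mixture in use.

### 4.3. Analysis

We need three claims, which are proved in Appendices A.2–A.4. In the last two, we fix an offer set $S$, an alternative $a\in S$, and a sign $o$. We write $f(s)$ for the value of $\mathbb P(a|S)$ under the single segment $(\omega^o(s),\theta)$.

**Claim 3.** *Each planted mixture has at most $Q$ segments and satisfies $\max_S\mathcal R_H(S)\ge\frac12+\frac2Q$. The reference mixture satisfies $\mathcal R_0(S)\le\frac12$ for every $S$.*

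**Claim 4.** *The integral of $f$ against any probe is at most $16^\ell\eta^{\ell-1}$ in absolute value.*

**Claim 5.** *For a uniformly random set $H$ of $t$ candidates,*
$$\mathbb E_H\Bigl|\sum_s\chi_H(s)f(s)\Bigr|\le2^{t+1}(4t/N)^{t/2-1}.$$

*Proof of Theorem 2.* By (4) and Claims 2(a), 4, and 5, every fixed pair $(a,S)$ satisfies
$$\mathbb E_H\bigl|\mathbb P_H(a|S)-\mathbb P_0(a|S)\bigr|\le\xi,\qquad \xi:=16^\ell\eta^{\ell-1}+2^{t+1}(4t/N)^{t/2-1}.\tag{5}$$
We have $\ell-1\ge c_1L/(2g\gamma)$, $t/2-1\ge c_1L/(2\gamma)$, and $t/N\le e^{-g\gamma}$. For large $C$, it follows that
$$\xi\le e^{-(\ell-1)\Lambda/8}+e^{-(t/2-1)g\gamma/2}\le2Q^{-c_1g/16}.$$

Consider a policy that uses at most $M$ customers. Couple its runs under $\mu_0$ and $\mu_H$ by sharing its internal randomness and coupling the choices optimally for as long as the runs agree. The probability that they ever differ is at most the expectation, over the reference run, of
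$$\sum_{i}\sum_{a\in S_i}\bigl|\mathbb P_H(a|S_i)-\mathbb P_0(a|S_i)\bigr|,$$
where $S_i$ is the $i$-th offer set. The law of the reference run does not depend on $H$. By (5), this probability is therefore at most $Mn\xi$ on average over $H$.

By Claim 3, the output $\hat S$ of the reference run can be within $1/Q$ of optimal under $\mu_H$ only if
$$\sum_{a\in\hat S}\bigl|\mathbb P_H(a|\hat S)-\mathbb P_0(a|\hat S)\bigr|\ge\frac1Q.$$
By (5) and Markov's inequality, this has probability at most $Qn\xi$ on average over $H$.

A policy that succeeds with probability $2/3$ for every $H$ must thus satisfy $(M+Q)n\xi\ge2/3$. The theorem follows with $c=c_1/32$. ∎

## 5. Learning Outside the Hard Window

If all choice probabilities are estimated within $\epsilon/(2n)$, then maximizing estimated revenue gives an assortment within $\epsilon$ of optimal. It therefore suffices to estimate them.

### 5.1. Light smoothing

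**Theorem 3.** *Let $\epsilon\in(0,1/2]$, $\theta\in(0,\infty]$, and $Q=nK/\epsilon$. There is a policy that uses*
$$Q^{O(\ln(2+1/(\theta\ln Q)))}$$
*customers and has the following guarantee. For every mixture of at most $K$ segments with all $\theta_k\ge\theta$, it estimates all choice probabilities within $\epsilon$ with probability at least $2/3$.*

**A structural property.** We treat each alternative $a$ separately. For $X\subseteq\mathcal U\setminus\{a,a_0\}$, let $I_X$ indicate that $a$ is chosen from $X\cup\{a,a_0\}$, and let $F(X)=\mathbb EI_X$. We view these indicators in the space $L^2$ of the joint law of the segment and the ranking. Since $I_XI_{X'}=I_{X\cup X'}$, their inner products are themselves choice probabilities.

**Claim 6.** *Let $\delta'\in(0,1/2]$ and $L'=\ln(n/\delta')$. Some subspace of dimension at most $K\exp\bigl(O(L'\ln(2+1/(\theta L')))\bigr)$ lies within distance $\delta'$ of every $I_X$.*

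The proof appears in Appendix B. The policy does not need to know this subspace.

**The policy.** Set $\delta=\epsilon/(6n)$. Maintain a list $\mathcal B$ of sets, initially containing only $\emptyset$. For $x,x'\in\mathbb R^{\mathcal B}$, write
$$I[x]=\sum_{B\in\mathcal B}x_BI_B,\qquad V_b(x,x')=\bigl\|I_{\{b\}}I[x]-I[x']\bigr\|^2.$$
The matrix entries of the quadratic form $V_b$ are $\pm F(B\cup B'\cup\{b\})$ and $F(B\cup B')$. Each round consists of the following steps.

1. Using new customers, estimate these values of $F$ within $\delta^2/(2|\mathcal B|)$. Let $\hat V_b$ be the estimated form plus $2\delta^2(|x|^2+|x'|^2)$, where $|\cdot|$ is the Euclidean norm.
2. For each $X=\{b_1,\dots,b_j\}$, listed in a fixed order, minimize $\sum_{i\le j}\hat V_{b_i}(x_{i-1},x_i)$ over $x_1,\dots,x_j$. Here $x_0$ is the unit vector of $\emptyset$. *Accept* $X$ if the minimum is at most $10n\delta^2$.
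3. If every $X$ is accepted, stop. Estimate $F(X)$ by $\sum_B(x_j)_B\tilde F(B)$, where $x_j$ comes from the minimizer for $X$ and $\tilde F$ denotes the estimates from step 1. Otherwise, append all nonempty prefixes of one rejected set to $\mathcal B$.

*Proof of Theorem 3.* Suppose first that all estimates in step 1 have the stated accuracy. Then
$$V_b+\delta^2(|x|^2+|x'|^2)\ \le\ \hat V_b\ \le\ V_b+3\delta^2(|x|^2+|x'|^2).\tag{6}$$

*Accuracy.* Multiplication by $I_{\{b\}}$ does not increase norms. For an accepted set $X$, telescoping and the Cauchy–Schwarz inequality give
$$\|I_X-I[x_j]\|\le\sum_i\sqrt{V_{b_i}(x_{i-1},x_i)}\le\sqrt{10}\,n\delta.$$
By (6), we also have $|x_j|^2\le10n$. Using $\tilde F$ in place of $F$ therefore adds an error of at most $2n\delta$. The total error is at most $6n\delta=\epsilon$.

*Number of rounds.* Define
$$\operatorname{res}(X)=\min_x\bigl(\|I_X-I[x]\|^2+\delta^2|x|^2\bigr).$$
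Suppose every nonempty prefix of $X$ has $\operatorname{res}\le\delta^2$. Taking the corresponding minimizers as $x_1,\dots,x_j$ makes each $V_{b_i}$ at most $4\delta^2$. By (6), each $\hat V_{b_i}$ is then at most $10\delta^2$, so $X$ is accepted. Hence a rejected set has a prefix with $\operatorname{res}>\delta^2$.

Let $\mathbf G$ be the Gram matrix of $(I_B)_{B\in\mathcal B}$. By the Schur complement formula, appending a set $X$ multiplies $\det(\mathrm{Id}+\delta^{-2}\mathbf G)$ by $1+\operatorname{res}(X)/\delta^2$. After $R\ge1$ rejections, this determinant is thus at least $2^R$, and $|\mathcal B|\le nR$.

Apply Claim 6 with $\delta'=\delta/(2\sqrt n)$, and let $D_0$ be the resulting dimension bound. Projecting on the subspace and its orthogonal complement splits $\mathbf G$ into two positive semidefinite matrices. The first has rank at most $D_0$ and trace at most $nR$. The second has trace at most $R\delta^2/4$. Consequently,
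$$R\ln2\le\ln\det(\mathrm{Id}+\delta^{-2}\mathbf G)\le D_0\ln(1+nR/\delta^2)+R/4,$$
and so $R=O(D_0\ln(nD_0/\delta))$.

*Number of customers.* We stop the policy if it exceeds this bound on $R$, or if some $\hat V_b$ is not positive definite. The number of estimates and their inverse accuracies are polynomial in $n$, $D_0$, and $1/\epsilon$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(n,D_0,1/\epsilon)$ customers make all estimates accurate, for all $a$, with probability at least $2/3$. Finally, $L'=O(\ln Q)$ and the function $y\mapsto y\ln(2+1/(\theta y))$ is increasing, which gives the stated bound. ∎

### 5.2. Very heavy smoothing

**Theorem 4.** *Fix $\alpha,\beta>0$. There is a policy that uses $n^{O(1)}$ customers, with the exponent depending only on $\alpha$ and $\beta$, and has the following guarantee. For every mixture with all $\theta_k\le n^{-1-\alpha}$, it estimates all choice probabilities within $n^{-\beta}$ with probability at least $2/3$.*

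*Proof.* We may assume that $n$ is large. For one segment $(\omega,\theta)$ and a fixed $a$, set $x_a=e^\theta-1$ and $x_b=w_b-1$ for $b\ne a$. All these numbers have absolute value at most $\zeta:=2n^{-\alpha}\le1/2$. Substituting $p=z/(1+z)$ in (1), with $s=|S|$, gives
$$\mathbb P(a|S)=\frac{e^\theta-1}\theta\int_0^1\frac{(1-p)^{s-1}\,dp}{\prod_{b\in S}(1+px_b)}=\frac{e^\theta-1}\theta\sum_{j\ge0}\frac{(-1)^j\,j!\,h_j(S)}{s(s+1)\cdots(s+j)}.$$
Here $h_j(S)$ is the sum of all $\binom{s+j-1}j$ monomials of degree $j$ in $(x_b)_{b\in S}$. The $j$-th summand has absolute value at most $\zeta^j$, and the prefactor is at most 2.

Let $d=\lceil\beta/\alpha\rceil+1$ and $\varphi(s)=s(s+1)\cdots(s+d-1)$. Keep the terms with $j<d$ and average over the segments. This gives
$$\Bigl|\mathbb P(a|S)-\frac{W(X)}{\varphi(|S|)}\Bigr|\le4\zeta^d,\qquad X=S\setminus\{a,a_0\},$$
where $W$ is a polynomial of degree less than $d$ in the membership indicators of $X$. By Möbius inversion,
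$$W(X)=\sum_{A\subseteq X,\ |A|<d}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,W(A').$$

Estimate $\mathbb P(a|A'\cup\{a,a_0\})$ within $\zeta^d$ for all $a$ and all $|A'|<d$. This takes polynomially many customers and determines each $W(A')$ within $5\varphi(d+1)\zeta^d$. The inversion formula has at most $2^d(|X|+1)^d\le2^d\varphi(|S|)$ terms. Hence every choice probability is determined within $O_d(\zeta^d)\le n^{-\beta}$. ∎

### 5.3. Proof of Theorem 1

If the stated condition holds, then Theorems 3 and 4, applied with accuracy $n^{-\beta_2}/(2n)$, give a polynomial bound.

Otherwise, along some subsequence we have $n^{-1-\alpha_n}<\theta_n<\alpha_n/\ln n$ with $\alpha_n\to0$. Apply Theorem 2 with $Q=n^{\min\{\beta_1,\beta_2\}}$. Then $\Lambda\to\infty$ and $\Lambda\le\ln n$.

- If $\theta_n\ge1/n$, then $\gamma=\ln\Lambda$.
- If $\theta_n<1/n$, then $\Lambda=(1-o(1))\ln n$ and $\gamma=o(\ln n)$.

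In both cases, $g\to\infty$ and $g\gamma=\Lambda/g=o(\ln Q)$. The hypotheses of Theorem 2 eventually hold, and its bound is $n^{\omega(1)}$. Allowing more segments or demanding a smaller error cannot reduce the sample complexity. ∎

## 6. Conclusions

We have characterized the concentration parameters for which polynomially many sales suffice to optimize assortments under a mixture of Mallows models, when $K$ and $1/\epsilon$ are powers of $n$. Light smoothing preserves the polynomial sample complexity of the sparse rank-based model. Once $\theta=o(1/\log n)$, graded displacements can hide a profitable assortment, and they continue to do so until the segments are polynomially close to uniform in their choices. These are worst-case statements, so they do not conflict with the empirical gains reported by Désir et al. (2021).

Inside the window, our upper and lower exponents differ roughly quadratically. Our lower bound also needs $K$ and $1/\epsilon$ to grow, and it says nothing about fixed values of either. Finally, we have not shown that the experiments in Theorem 3 can be selected in polynomial time.

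## Appendix A: Proofs of Section 4

### A.1. Proof of Claim 1

Indices range over $\{\pm1,\dots,\pm J\}$. Let $x_j=e^{-hj/J}-1$, $y_j=x_j/h$, and $I=[x_J,x_{-J}]$. The following bounds are immediate:

- $I\subseteq[-1/7,1/7]$ and $|I|\ge2h$.
- Every point of $I$ is within $2h/J\le|I|/J$ of some $x_j$.
- $1/(2J)\le|y_j|\le2$, and $y_Jy_{-J}=(2-2\cosh h)/h^2\le-1$.

Let $\langle\phi\rangle_{jj'}$ be the average of a function $\phi$ over the interval between $x_j$ and $x_{j'}$, with $\langle\phi\rangle_{jj}=\phi(x_j)$. For $p=z/(1+z)$, we have $\delta_j(z)=-p(1-p)x_j/(1+px_j)$. Hence
$$\delta_j(z)\,\delta_{j'}(z)=p^2(1-p)^2\,x_jx_{j'}\,\bigl\langle x\mapsto(1+px)^{-2}\bigr\rangle_{jj'}.$$
On $I$, the function $(1+px)^{-2}$ is within $\sum_{i>D}(i+1)7^{-i}\le e^{-D}$ of its Taylor polynomial of degree $D$. It therefore suffices to find $\pi$ such that
$$\sum_{j,j'}\pi(j,j')\,y_jy_{j'}\langle\phi\rangle_{jj'}=0\quad\text{for all polynomials }\phi\text{ of degree at most }D.\tag{7}$$

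On these polynomials, define the linear functional
$$\mathcal L(\phi)=|y_Jy_{-J}|\,\langle\phi\rangle_{J,-J}-J^{-4}\sum_{j,j'}y_jy_{j'}\langle\phi\rangle_{jj'}.$$
We show that $\mathcal L(\phi)\ge0$ whenever $\phi(x_j)\ge0$ for all $j$. Normalize a nonzero such $\phi$ so that $\max_I|\phi|=1$. Markov's polynomial inequality gives $|\phi'|\le2D^2/|I|$ on $I$. Thus $\phi\ge-2D^2/J=-1/(8D^2)$ on $I$, and $\phi$ attains the value $+1$.

The derivative bound on one side of this maximizer shows that the positive part of $\phi$ has average at least $1/(4D^2)$ over $I$. So $\langle\phi\rangle_{J,-J}\ge1/(8D^2)$, and
$$\mathcal L(\phi)\ge\frac1{8D^2}-\frac{16}{J^2}\ge0.$$

By Farkas' lemma, $\mathcal L(\phi)=\sum_j\kappa_j\phi(x_j)$ for some $\kappa_j\ge0$, and $\sum_j\kappa_j=\mathcal L(1)\le4$. Add together the following weights:

- $1/2$ on each of $(J,-J)$ and $(-J,J)$;
- $J^{-4}$ on every pair $(j,j')$;
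- $\kappa_j/y_j^2$ on each $(j,j)$.

The result is symmetric and satisfies (7). Its total mass is at most $1+4J^{-2}+16J^2\le J^4$. After normalization, every pair has mass at least $J^{-8}$. ∎

### A.2. Proof of Claim 3

**Size.** We have $K_0\le(eNJ/\ell)^{2\ell}$ and $N/\ell\le4g\gamma e^{g\gamma}/c_1$. For large $C$, this gives $K_0\le e^{4\ell g\gamma}\le Q^{4c_1}$. Since $\gamma t\le2c_1L$, the number of segments is at most
$$2\bigl(K_0+(2J+1)^t\bigr)\le Q^{O(c_1)}.$$

**Revenue.** An assortment without $a_*$ earns at most $1/2$. An assortment with $a_*$ earns
$$\tfrac12+\tfrac12\bigl(\mathbb P(a_*|S)-\mathbb P(a_0|S)\bigr).$$
This equals $1/2$ under $\mu_0$, which is invariant under exchanging $a_*$ and $a_0$.

Now take $S_H=\{a_0,a_*,b_1,b_3,\dots,b_{t-1}\}$. In every modal ranking, $a_*$ and $a_0$ occupy the ranks $1$ and $i_0=J\Delta+2$. Let $f_1(s)$ and $f_2(s)$ be the probabilities that the alternatives at these ranks are chosen from $S_H$. Only the part of (4) that is odd in $o$ contributes, so
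$$\mathcal R_H(S_H)-\frac12=\frac{\lambda^{2t}}{2K_0\Gamma}\sum_v\Bigl(\prod_iv_i\Bigr)\bigl(f_1(s^v)-f_2(s^v)\bigr).\tag{8}$$

Apply (1) to both probabilities, and rescale the integration variable for $f_2$ by $q^{i_0-1}$. With $\omega=\omega^+(s)$, we obtain
$$f_1(s)-f_2(s)=\mathbb E\Bigl[\Theta(Z)\prod_{b\in S_H\cap H}u\bigl(Zq^{\omega(b)-1}\bigr)\Bigr],$$
where
$$\Theta(z)=u(zq^{i_0-1})\Bigl(1-\frac{q^{i_0-1}(1+z)}{1+zq^{i_0-2}}\Bigr)\ge\frac{1-q^{i_0-1}}{(1+z)^2}\ge\frac h{2(1+z)^2}.$$
Let $w_i^\pm=q^{j-1}$, where $j$ is the rank held by couple $i$ in slot $\pm J$. The sum in (8) then equals
$$\mathbb E\Bigl[\Theta(Z)\prod_{i\le t/2}\bigl(u(Zw_i^+)-u(Zw_i^-)\bigr)\Bigr].$$

By (3), $w_i^\pm\in[1/2,1]$. Moreover, $w_i^+\le e^{-2h}w_i^-$, so every factor is positive. For $Z\in[1,2]$, each factor, including $\Theta(Z)$, is at least $h/18$. This event has probability at least $1/18$. Therefore
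$$\mathcal R_H(S_H)-\frac12\ge\frac{\lambda^{2t}(h/18)^{t/2+1}}{36K_0\Gamma}\ge\frac{e^{-O(\gamma t)}}{K_0}\ge Q^{-O(c_1)}.$$
Fix $c_1$ so that both exponents $O(c_1)$ are at most $1/2$. Since $Q\ge e^C\ge4$, the claim follows. ∎

### A.3. Proof of Claim 4

Fix the slots of one of the $\ell$ pairs, choosing the pair that contains $a$ if there is one. This costs a factor $\|\mathfrak n\|_1\le4$. Call the other $\ell-1$ pairs *free*. The number of fillers before $a$ is now fixed.

**Separating the shifts.** For $b\ne a$, let $E_b$ be the number of fillers before $b$ minus the number before $a$. Then $w_b=q^{E_b}e^{\zeta_b}$, where
$$\zeta_b=\theta\,\mathbf 1[b\text{ before }a]-\theta\sum_{b'\text{ not a filler}}\bigl(\mathbf 1[b'\text{ before }b]-\mathbf 1[b'\text{ before }a]\bigr).$$
Thus $\zeta_b$ is a sum of $N+3$ terms of absolute value at most $\theta$. Each term depends on no free slot other than those of $b$ and at most one further alternative $b'$.

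Fix $Z=z$ and put $y_b=zq^{E_b}$. Outside the free pairs, $y_b$ is constant. Within them, $y_b=z'e^{-hs_b/J}$, where $z'$ is the same for all candidates.

**Expansion.** Write $u(ye^\zeta)=\sum_ju_j(y)\zeta^j$. With $p=y/(1+y)$, we have $u(ye^\zeta)=(1-p)/(1+p(e^\zeta-1))$. Comparing coefficients gives
$$\sum_j|u_j(y)|\,2^{-j}\le\frac{1-p}{1-p(e^{1/2}-1)}\le1.\tag{9}$$
Define $\bar u_{b,j}=|u_j(y_b)|$ for $b$ outside the free pairs, and $\bar u_{b,j}=2^j$ for $b$ in a free pair. By (9), $|u_j(y_b)|\le\bar u_{b,j}$ in both cases.

Since $|\zeta_b|\le1/4$, the integrand in (1) has the absolutely convergent expansion
$$\sum_{(j_b)}\ \prod_{b\in S\setminus\{a\}}u_{j_b}(y_b)\,\zeta_b^{j_b}.$$
Fix a multi-index with $\sum_bj_b=j$, and expand the powers of $\zeta_b$ into $(N+3)^j$ terms. In each term, the shift factors are bounded in total by $\theta^j$. They name at most $2j$ alternatives, including every $b$ with $j_b>0$. Hence at least $\ell-1-2j$ free pairs contain no named alternative.

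Such a pair enters the term only through the factors $u(y_b)$ of its members in $S$, so its integral against $\mathfrak n$ factors out. This integral vanishes unless both members belong to $S$. If both do, it equals
$$\sum_{i,i'}\pi(i,i')\,\delta_i(z')\,\delta_{i'}(z'),$$
which is at most $e^{-D}\le\eta$ in absolute value by Claim 1.

Integrating over each of the other free pairs costs at most a factor 4. The multi-index thus contributes at most
$$4^{\ell-1}\eta^{\ell-1-2j}\bigl((N+3)\theta\bigr)^j\prod_b\bar u_{b,j_b}\ \le\ (4\eta)^{\ell-1}\prod_b\bar u_{b,j_b}4^{-j_b},$$
where we used (3). The bound also holds when $\ell-1-2j<0$, because $\eta<1$.

By (9), the sum $\sum_j\bar u_{b,j}4^{-j}$ is at most 1 outside the free pairs, and it equals 2 within them. Summing over multi-indices therefore gives at most $(16\eta)^{\ell-1}$. Averaging over $Z$ and restoring the initial factor 4 proves the claim. ∎

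### A.4. Proof of Claim 5

Let $N_S$ be the number of candidates in $S$, and put $t'=t/2-1$. If some couple is disjoint from $S$, then exchanging its members leaves $f$ unchanged, and the sum vanishes. We may thus assume $N_S\ge1$. A nonzero sum requires $|H\cap S|\ge t/2$, which has probability at most
$$\binom t{t/2}\Bigl(\frac{N_S}N\Bigr)^{t/2}\le2^t\Bigl(\frac{N_S}N\Bigr)^{t'}.$$
It remains to bound the absolute value of the sum by $2(4t/N_S)^{t'}$ for every $H$.

Fix the orientation of one couple, choosing the couple that contains $a$ if there is one. This costs a factor 2 and fixes the rank of $a$. By (3), the weights of all candidates other than $a$ lie in a common interval $[\bar w,2\bar w]$. Condition on $Z$, and put $p=1-u(Z\bar w)$.

By (1), the signed sum over the other $t'$ couples factors. A couple contributes zero unless exactly one of its members is in $S$. In that case, its contribution has absolute value at most $u(Z\bar w)-u(2Z\bar w)\le p$. Each candidate in $S\setminus(H\cup\{a\})$ contributes at most $1-p$, and all remaining factors are at most 1.

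If $N_S<4t$, the product is at most $1\le(4t/N_S)^{t'}$. Otherwise, $S\setminus(H\cup\{a\})$ contains at least $N_S/2$ candidates, and the product is at most
$$p^{t'}e^{-pN_S/2}\le\Bigl(\frac{2t'}{eN_S}\Bigr)^{t'}\le\Bigl(\frac{4t}{N_S}\Bigr)^{t'}.$$
Averaging over $Z$ completes the proof. ∎

## Appendix B: Proof of Claim 6

Let $T$ be the set ranked above $a$. Partition the probability space into at most $nK$ events, according to the segment $k$ and the size $|T|=j$. It suffices to find a subspace with conditional error at most $\delta'$ on each event, and then take the direct sum. If $\theta_k=\infty$, the constant functions suffice.

**Reduction to a product law.** Suppose $\theta_k<\infty$. For $z>0$, consider the product law that includes each $b\neq a$ with probability $p_b=1-u(zw_b)$. By Lemma 1, the law of $T$ given $|T|=j$ is this product law conditioned on size $j$, for any $z$.

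The elementary symmetric polynomials of positive numbers form a log-concave sequence, by Newton's inequalities. We can therefore choose $z$ so that $j$ is a most likely size, which then has probability at least $1/n$. It thus suffices to achieve squared error $\delta'^2/n$ under the product law.

**Truncation.** Put $v_b=\sqrt{p_b(1-p_b)}$. The weights $w_b$ are distinct integer powers of $e^{-\theta_k}$, and $v_b\le\min\{(zw_b)^{1/2},(zw_b)^{-1/2}\}$. Hence
$$\sum_bv_b\le\frac2{1-e^{-\theta/2}}\le M,\qquad M:=2+\frac4\theta .$$
The functions $\phi_A=\prod_{b\in A}(\mathbf 1[b\in T]-p_b)/v_b$ are orthonormal. With $X'=(X\cup\{a_0\})\setminus\{a\}$, we have
$$I_X=\prod_{b\in X'}\bigl(1-p_b-v_b\phi_{\{b\}}\bigr).$$
Set $\tau_b=2+L'/(Mv_b)$ and $\tau_A=\prod_{b\in A}\tau_b$. Then
$$\sum_A\tau_A\langle I_X,\phi_A\rangle^2=\prod_{b\in X'}\bigl((1-p_b)^2+\tau_bv_b^2\bigr)=\prod_{b\in X'}\Bigl(1-p_b^2+\frac{L'v_b}M\Bigr)\le e^{L'}.$$
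Keeping only the functions $\phi_A$ with $\tau_A\le e^{3L'}$ therefore leaves squared error at most $e^{-2L'}\le\delta'^2/n$, for every $X$.

**Counting.** For any $y\ge1$, we have $\tau_b^{-y}\le2^{1-y}Mv_b/L'$. The number of retained sets is thus at most
$$e^{3yL'}\prod_b\bigl(1+\tau_b^{-y}\bigr)\le\exp\Bigl(3yL'+\frac{2^{1-y}M^2}{L'}\Bigr).$$
Choosing $y=1+2\log_2(1+M/L')$ makes this at most $e^{(3y+1)L'}$. Since $L'\ge1$, we have $y=O(\ln(2+1/(\theta L')))$. Multiplying by the number of events, $nK\le Ke^{L'}$, proves the claim. ∎
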